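# Stable Opinions in Directed Networks: A Dichotomy and an Impossibility Theorem for Regular Voting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study opinion diffusion in weighted directed networks in which some voters are stubborn and all others apply a voting rule to the opinions they observe. The rule is only assumed to be *regular*: anonymous, homogeneous, continuous, and free of ties on a dense set of profiles. We show that such a rule guarantees a stable state in every network if and only if no acyclic group of voters can imitate a contrarian. Otherwise, deciding whether a stable state exists is NP-hard. Our main result is that a neutral regular rule on all rankings of $m\ge2$ candidates can give this guarantee if and only if $m\in\{2,4\}$. If the rule must also be unanimous or Condorcet winner consistent, only $m=2$ remains.

## 1 Introduction

Influence in a social network is rarely mutual. Readers follow journalists who do not follow them, and two friends need not give each other the same weight. Suppose that some voters never change their ranking of the candidates, while every other voter adopts an aggregate of the rankings they observe. The least one can ask of the aggregation rule is that there is a state in which nobody wants to change.

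Bredereck, George, Israel, and Kellerhals [3] studied such updates on undirected networks with single-peaked opinions. They proved convergence for Kemeny's rule and for Minimax Condorcet (MMC), and asked about other preference domains. Their potential argument for Kemeny's rule needs mutual influence, but it does not need single-peakedness. We show that the domain becomes decisive once influence is directed. With single-peaked opinions, both rules still have stable states. With unrestricted opinions and at least three candidates, both fail, and so does every neutral regular rule apart from a degenerate family for four candidates.

Regularity is a mild requirement. It holds for Kemeny's rule, MMC, Borda's rule, Ranked Pairs, and Single Transferable Vote, when all tied outcomes are returned. It involves no independence, monotonicity, or efficiency axiom, and the rule need not optimise anything. It does exclude Copeland's rule, whose ties are too frequent, and Dodgson's rule, which is not homogeneous.

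After the definitions in Section 2, we address three questions and discuss earlier work with each. Table 1 summarises the main classifications.

| Requirements on a regular rule | Some such rule has a stable state in every network iff |
|---|---|
| Neutral, on all rankings of $m\ge2$ candidates | $m\in\{2,4\}$ |
| As above, and unanimous | $m=2$ |
| As in the first row, and Condorcet winner consistent | $m=2$ |
| Unanimous, with symmetries transitive on a set of $n$ opinions | $n$ is a power of two |

*Table 1: Results for weighted directed networks with stubborn voters.*

**Which rules guarantee a stable state? (Sections 3 and 4)** Earlier work treats particular rules. Brill et al. [4] analyse pairwise majority updates on acyclic networks and simple cycles, and Boudourides [2] constructs periodic orbits of Borda updates. For directed coordination games, Apt et al. [1] show that equilibria can fail to exist and that their existence is NP-complete. Lolakapuri et al. [9] consider voters who minimise distances in a metric space. They give an example without an equilibrium and prove existence for trees and for products of paths. For Boolean networks, Kosub [7] proves dichotomies for the existence of fixed points. Richard [13] shows that an automata network with linearly ordered states has a fixed point if it has no negative feedback cycle.

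We give an exact criterion for all regular rules on any finite set of opinions. The only obstruction is a *contrarian*: an acyclic subnetwork with two possible outputs, each of which it returns when shown the other. No order on the opinions is given, and the main work is to construct one. For this we adapt minimal sets and compatible orders from the tame congruence theory of Hobby and McKenzie [6, Chapters 2, 5, and 8]. We prove everything we need from that theory.

**Can such a rule treat all candidates equally? (Section 5)** We prove that a neutral regular rule cannot guarantee a stable state for $m=3$ or $m\ge5$. This holds although ties are allowed and may be resolved in whichever way helps stability. For $m=4$ there is an exception, which comes from the rotations of a cube. Every exceptional rule ignores so much of each ballot that it is neither unanimous nor Condorcet winner consistent.

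**Which other domains escape the impossibility? (Section 6)** If a unanimous regular rule guarantees stable states, then each group of its symmetries of odd prime power order fixes an opinion. This gives the last row of Table 1. It also gives an impossibility for single-peaked width three, a domain of the kind suggested in [3]. The link between aggregation and contractibility used here has precedents in the work of Chichilnisky and Heal [5] and of Larose and Zádori [8].

Proofs of statements marked ★ are in the appendix.

## 2 Preliminaries

Let $X$ be a finite set of *opinions*, for instance a set of rankings. A *profile* is a nonzero vector $p\in\mathbb Q_{\ge0}^X$. We identify each opinion with its unit vector and write $p(A)$ for the mass of $A\subseteq X$.

**Rules.** A *rule* $R$ assigns to each profile a nonempty set $R(p)\subseteq X$ of winners. Thus rules are anonymous by definition. A profile is *tie-free* if it has exactly one winner.

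**Definition 1.** A rule $R$ is *regular* if it is

- *homogeneous*: $R(\lambda p)=R(p)$ for all rational $\lambda>0$;
- *continuous*: for each profile $p$, we have $R(p')\subseteq R(p)$ for all $p'$ sufficiently close to $p$;
- *resolvable*: the tie-free profiles are dense.

From now on, $R$ is regular. It is then constant near each tie-free profile.

We call $R$ *unanimous* if $R(x)=\{x\}$ for all $x\in X$. A rule on rankings is *Condorcet winner consistent* if all its winners put the strict Condorcet winner first whenever there is one. A rule is *polyhedral* if $R(p)$ is determined by the signs of finitely many fixed integer linear forms in $p$ (compare the hyperplane rules of [10]).

**Symmetries.** A *symmetry* of $R$ is a permutation $g$ of $X$ with $R(gp)=gR(p)$ for all $p$. A rule on all rankings of $m$ candidates is *neutral* if every relabelling of the candidates is a symmetry.

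**Diffusion Process.** A *network* has finitely many voters. Each *stubborn* voter has a fixed opinion. Each *free* voter $v$ gives weights $w_{vu}\in\mathbb Z_{\ge0}$, not all zero, to the other voters. A *state* $y$ assigns opinions to the free voters, and we also write $y_u$ for the opinion of a stubborn voter $u$. The state is *stable* if

$$y_v\in R\Big(\sum\nolimits_u w_{vu}\,y_u\Big)\quad\text{for every free voter }v.$$

We call $R$ *network-stable* if every network has a stable state. In a network without one, no update sequence can reach stability, whatever the initial state and the tie-breaking.

For unanimous rules the weights are inessential: an influence of weight $w$ can be routed through $w$ new voters who each observe only its source.

**Tie-Breaking.** A small weight on stubborn voters can break ties.

**Lemma 1 (★).**

1. *For every finite set of profiles there are arbitrarily small profiles $q$ such that $p+q$ is tie-free for all $p$ in the set.*
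2. *There is a selection $\rho(p)\in R(p)$ such that, for every finite set of profiles, some profile $q$ satisfies $R(p+q)=\{\rho(p)\}$ for all $p$ in the set.*

We fix such a selection $\rho$. It need not respect the symmetries of $R$.

**Circuits.** A *gate* is a function $f\colon X^k\to X$ for which there are a rational vector $q\ge0$ and rational numbers $w_i\ge0$ with

$$R\Big(q+\sum\nolimits_i w_ix_i\Big)=\{f(x_1,\dots,x_k)\}\quad\text{for all }x_1,\dots,x_k\in X.$$

After clearing denominators, a gate describes one free voter, with $q$ supplied by stubborn voters. By Lemma 1, every function $\rho(q+\sum_iw_ix_i)$ is a gate.

A *circuit* is a function built from variables, constants, and gates by composition. Let $T$ be the set of one-variable circuits that have an expression other than the bare variable. This set is closed under composition with any one-variable circuit, and $gTg^{-1}=T$ for every symmetry $g$.

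**Definition 2.** A *contrarian* is a circuit $\kappa\in T$ with a two-element image $\{a,b\}$ such that $\kappa(a)=b$ and $\kappa(b)=a$.

**Example 1.** Apply Kemeny's rule to the profile $6\cdot abc+7\cdot bca+4\cdot cab+2x$. The margins of $a$ over $b$, of $b$ over $c$, and of $c$ over $a$ are $3\pm2$, $9\pm2$, and $5\pm2$. The rule reverses the weakest of these three majorities. This defines a gate $t_a$, which returns $abc$ if $x$ ranks $a$ first and $bca$ otherwise. Rotating the candidates gives gates $t_b$ and $t_c$. The circuit $t_ct_bt_a$ is a contrarian with image $\{abc,cab\}$. Hence three such voters on a directed cycle have no stable state. Similar cycles appear in [1, 9].

## 3 Ordering the Opinions

We show that a rule without a contrarian can be split into layers, each of which is either free of feedback or monotone.

A *congruence* is an equivalence relation $\theta$ on $X$ that every gate preserves: coordinatewise equivalent inputs give equivalent outputs. We write $x\equiv_\theta y$. By changing one input at a time, we see that a reflexive and transitive relation is preserved by all circuits as soon as it is preserved by $T$.

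Let $G$ be a group of symmetries. A *$G$-layer* is a pair $\alpha\subsetneq\beta$ of $G$-invariant congruences with no $G$-invariant congruence strictly between them. A circuit $f\in T$ is *live* if $f(a)\not\equiv_\alpha f(b)$ for some $a\equiv_\beta b$. The layer is *active* if it has a live circuit, and *inert* otherwise.

**Observation 1.** *If $p$ and $p'$ give the same mass to each $\beta$-class, then $\rho(p)\equiv_\beta\rho(p')$. If the layer is inert, then even $\rho(p)\equiv_\alpha\rho(p')$.*

Indeed, write $p=\sum_i w_ia_i$ and $p'=\sum_i w_ib_i$ with $a_i\equiv_\beta b_i$, and use the gate $\rho(\sum_i w_ix_i)$.

For the rest of this section, $(\alpha,\beta)$ is an active $G$-layer.

### 3.1 Finding Binary Decisions

**Lemma 2.** *If $f$ is live and $(c,d)\in\beta\setminus\alpha$, then $ftg(c)\not\equiv_\alpha ftg(d)$ for some $t\in T$ and $g\in G$.*

*Proof.* The pairs in $\beta$ that every $t\in T$ sends into $\alpha$ form a $G$-invariant congruence containing $\alpha$. The layer is active, so this congruence is not $\beta$ and must be $\alpha$. Thus $t(c)\not\equiv_\alpha t(d)$ for some $t\in T$.

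Now consider the equivalence relation generated by $\alpha$ and all pairs $(tg(c),tg(d))$ with $t\in T$ and $g\in G$. It is a $G$-invariant congruence inside $\beta$ and strictly contains $\alpha$, so it equals $\beta$. The live circuit $f$ therefore cannot send all these pairs into $\alpha$. ∎

A *bit* is an ordered pair $(a,b)\in\beta\setminus\alpha$ such that some $e\in T$ has image $\{a,b\}$ and fixes both $a$ and $b$. We call $e$ a *retraction* onto the bit. The set of bits is invariant under $G$ and under reversal.

**Lemma 3.** *There is a bit. Every $t\in T$ sends every bit to a bit or to a pair in $\alpha$.*

*Proof.* Let $f$ be any live circuit whose image $U$ has minimum size. We show that some $e\in T$ retracts $X$ onto $U$, and that $|U|=2$.

*The retraction.* Choose $(c,d)\in\beta\setminus\alpha$ that is the image under $f$ of a pair in $\beta$. Take $t$ and $g$ from Lemma 2 and put $h=ftg$. The circuit $hfg^{-1}=ft(gfg^{-1})\in T$ is live, and its image is $h(U)\subseteq U$. By minimality, $h$ permutes $U$. Put $e=h^k$ with $k=|G|\cdot|U|!$. Then $e$ maps $X$ onto $U$ and fixes $U$ pointwise. Moreover $e\in T$, because $gTg^{-1}=T$ and $g^k$ is the identity.

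Let $h'$ be any one-variable circuit with $h'(U)\subseteq U$. Applying minimality to $h'e$ shows that

$$h'\text{ permutes }U,\quad\text{or }h'\text{ sends }\beta\cap U^2\text{ into }\alpha.\tag{1}$$

*A near-unanimous vote on $U$.* Write the outermost gate of $e$ explicitly, so that $R(q+\sum_iw_if_i(x))=\{e(x)\}$ with circuits $f_i$. Define the circuit

$$\nu(x_1,\dots,x_N)=e\Big(\rho\Big(q+\frac1N\sum_{j=1}^N\sum_iw_if_i(x_j)\Big)\Big).$$

Its values lie in $U$. As $R$ is constant near tie-free profiles, for large $N\ge3$ we have

$$\nu(x_1,\dots,x_N)=x\quad\text{whenever all but at most one argument equal }x\in U.\tag{2}$$

Below, $x^i$ stands for $i$ copies of $x$.

*The set $U$ lies in one $\beta$-class.* Let $h_i(y)=\nu(c^{i-1},y,d^{N-i})$. We have $h_1(d)=d$, $h_N(c)=c$, and $h_i(c)=h_{i+1}(d)$. Hence $h_i(c)\not\equiv_\alpha h_i(d)$ for some $i$, and this $h_i$ permutes $U$ by (1). For $y\in U$ we have $h_i(y)\equiv_\beta\nu(c^{i-1},y,c^{N-i})=c$, which proves the claim. The second alternative in (1) now says that $h'$ is constant on $U$ modulo $\alpha$.

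*The set $U$ has two elements.* Fix $a\in U$ and put $s_i(x)=\nu(x^i,a^{N-i})$. On $U$, the map $s_0$ is constant and $s_N$ is the identity. Let $i$ be the least index for which $s_i$ permutes $U$, and put

$$\phi(x,y)=\nu(x^{i-1},y,a^{N-i}).$$

Then $\phi(a,y)=a$ for all $y\in U$. For $b\in U$ with $b\not\equiv_\alpha a$ we have

$$\phi(b,a)=s_{i-1}(b)\equiv_\alpha s_{i-1}(a)=a,\qquad \phi(b,b)=s_i(b)\not\equiv_\alpha s_i(a)=a.$$

The last inequivalence holds because the inverse of $s_i$ on $U$ is a power of $s_i$ and so preserves $\alpha$. By (1), $\phi(b,\cdot)$ permutes $U$.

Let $\phi^*(x,y)$ be the result of applying $\phi(x,\cdot)$ to $y$ exactly $|U|!$ times. Suppose that two distinct elements $b,b'\in U$ lie outside the $\alpha$-class of $a$. Then the circuit $x\mapsto\phi^*(x,b)$ sends $a$ to $a$, and it sends both $b$ and $b'$ to $b$. This contradicts (1). So at most one element of $U$ lies outside the class of $a$. Taking $a=c$ and $a=d$ gives $U=\{c,d\}$.

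We have shown that there is a live circuit with two values, and that the values of every such circuit form a bit. Finally, let $e$ retract onto a bit $(a,b)$. If $t(a)\not\equiv_\alpha t(b)$, then $te$ is live and has two values, so $(t(a),t(b))$ is a bit. ∎

### 3.2 Orienting Binary Decisions

The next lemma is the step in which the absence of contrarians is used. It also explains why symmetries of odd order matter.

**Lemma 4.** *Suppose that $R$ has no contrarian, and let $\Sigma\le G$ have odd order. Then there is a reflexive, transitive, $\Sigma$-invariant relation $\preceq$ on $X$ such that*

1. *every circuit preserves $\preceq$;*
2. *$x\preceq y\preceq x$ holds if and only if $x\equiv_\alpha y$;*
3. *the connected components of the comparability graph are the $\beta$-classes;*
4. *the two members of every bit are comparable.*

*Proof.* For bits $\mathbf a$ and $\mathbf c$, write $\mathbf a\to\mathbf c$ if some $t\in T$ sends $\mathbf a$ to $\mathbf c$. This relation is reflexive and transitive, and it is invariant under $G$ and under reversal.

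It is also symmetric. Suppose that $\mathbf a\to\mathbf c$, and apply Lemma 2 to the pair $\mathbf c$ and a retraction onto $\mathbf a$. This gives $\tau\mathbf c\to\mathbf a$, where $\tau$ is an element of $G$, possibly followed by reversal. Thus $\tau\mathbf c\to\mathbf c$. If $k$ is the order of $\tau$, then

$$\mathbf c=\tau^k\mathbf c\to\tau^{k-1}\mathbf c\to\dots\to\tau\mathbf c\to\mathbf a.$$

So $\to$ is an equivalence relation. No class $K$ equals its reversal $\overline K$: if $t$ swapped the members of a bit with retraction $e$, then $te$ would be a contrarian. Nor can $\sigma K=\overline K$ hold for $\sigma\in\Sigma$, since the order $k$ of $\sigma$ is odd and we would get $K=\sigma^kK=\overline K$. Hence reversal pairs up the $\Sigma$-orbits of classes. Choose one orbit from each pair and call the bits in its classes *positive*.

Let $\preceq$ be the transitive closure of $\alpha$ together with the positive bits. It is $\Sigma$-invariant and satisfies item 4. By Lemma 3, each $t\in T$ sends a positive bit to a positive bit or into $\alpha$, which gives item 1. The connected components form the equivalence relation generated by $\alpha$ and all bits. This is a $G$-invariant congruence inside $\beta$ that strictly contains $\alpha$, which gives item 3.

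If item 2 failed, some positive bit $(a,b)$ would satisfy $b\preceq a$. Apply its retraction to a chain of $\alpha$-pairs and positive bits leading from $b$ to $a$. The retraction is constant on $\alpha$-classes, so it sends some positive bit of the chain to $(b,a)$. Then $(b,a)$ is positive as well, a contradiction. ∎

### 3.3 Comparing Profiles

Fix a relation $\preceq$ as in Lemma 4. A *cut* is an upward closed set $A$ with $\emptyset\ne A\subsetneq B$ for some $\beta$-class $B$.

For each $\beta$-class $B$, draw $(a,b)$ uniformly from the pairs in $B^2$ with $a\preceq b$. Let $\ell_B$ and $u_B$ be the distributions of $a$ and $b$. For a profile $p$, put

$$\ell(p)=\sum_Bp(B)\,\ell_B,\qquad u(p)=\sum_Bp(B)\,u_B,\qquad\delta=|X|^{-2}.$$

Let $A\subset B$ be a cut. Since $B$ is connected, some pair $a\preceq b$ has $a\notin A$ and $b\in A$. No such pair has $a\in A$ and $b\notin A$. Therefore

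$$\big(u(p)-\ell(p)\big)(A)\ge\delta\,p(B).\tag{3}$$

For rational $s\in[0,1]$, define

$$h_s^-(p)=\rho\big(s\,\ell(p)+(1-s)p\big),\qquad h_s^+(p)=\rho\big(s\,u(p)+(1-s)p\big).$$

**Lemma 5.**

1. *If $p$ and $p'$ give the same mass to each $\beta$-class and $p(A)\le p'(A)$ for every cut $A$, then $\rho(p)\preceq\rho(p')$.*
2. *For all $p$ and $s$ we have $h_s^-(p)\preceq h_s^+(p)\succeq h^-_{(1-\delta)s}(p)$.*

*Proof.* Every upward closed set is a disjoint union of cuts and $\beta$-classes, so it has at least as much mass in $p'$ as in $p$. After clearing denominators, this is the condition of Hall's marriage theorem. We obtain $p=\sum_iw_ia_i$ and $p'=\sum_iw_ib_i$ with $a_i\preceq b_i$. The gate $\rho(\sum_iw_ix_i)$ preserves $\preceq$, which proves item 1.

The three profiles in item 2 have equal masses on the $\beta$-classes. Subtracting the first and the third from the second gives, respectively,

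$$s\big(u(p)-\ell(p)\big)\quad\text{and}\quad s\big(u(p)-\ell(p)\big)+\delta s\big(\ell(p)-p\big).$$

Both are nonnegative on every cut by (3), so item 1 applies. ∎

## 4 Existence of Stable States

We construct a stable state one layer at a time, with $G$ and $\Sigma$ trivial. Within an active layer, we pass a fixed point along a sequence of comparable monotone maps, as in the fixed point theory of finite posets [12].

Let $V$ be the set of free voters. A *system* $P$ consists of functions

$$P_v(y)=q_v+\sum_{u\in V}w_{vu}y_u\qquad(v\in V)$$

with nonnegative rational coefficients and total mass one. Normalising the weights turns every network into a system. Put $F(y)_v=\rho(P_v(y))$. A state $y$ *solves $P$ modulo $\theta$* if $F(y)\equiv_\theta y$, where relations on states are taken coordinatewise.

**Lemma 6.** *Suppose that $R$ has no contrarian. Let $(\alpha,\beta)$ be a layer, let $P$ be solvable modulo $\beta$, and let $\varepsilon>0$. Then some system $P'$ with $\|P'_v(y)-P_v(y)\|_1\le\varepsilon$ for all $v$ and $y$ is solvable modulo $\alpha$.*

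*Proof.* Let $F(x)\equiv_\beta x$. If the layer is inert, then $F(F(x))\equiv_\alpha F(x)$, and we take $P'=P$.

Otherwise, take $\preceq$ from Lemma 4 and let $Y=\{y\mid y\equiv_\beta x\}$. For $y\in Y$, define $F_s^\pm(y)_v=h_s^\pm(P_v(y))$. The mass of $P_v(y)$ on each $\beta$-class is the same for all $y\in Y$, so $\ell(P_v(y))$ and $u(P_v(y))$ are constant on $Y$. Hence the coordinates of $F_s^\pm$ are restrictions of gates and preserve $\preceq$. By Observation 1, these maps send $Y$ into $Y$. With $s_j=(1-\delta)^j$, Lemma 5 gives the pointwise comparisons

$$F^-_{s_0}\preceq F^+_{s_0}\succeq F^-_{s_1}\preceq F^+_{s_1}\succeq F^-_{s_2}\preceq\cdots$$

The first map is constant, so it has a fixed point. Let $H$ and $H'$ be consecutive maps, and suppose that $H(y)\equiv_\alpha y$. Then $y$ and $H'(y)$ are comparable, so the iterates of $H'$ starting at $y$ form a monotone sequence. Within $|X||V|$ steps, two consecutive terms are $\alpha$-equivalent. Thus every map in the sequence has a fixed point modulo $\alpha$.

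Choose $s=s_j\le\varepsilon/2$ and put $P'_v(y)=s\,\ell(P_v(x))+(1-s)P_v(y)$. The map associated with $P'$ agrees with $F_s^-$ on $Y$. ∎

We can now prove the criterion.

**Theorem 1.** *A regular rule is network-stable if and only if it has no contrarian.*

*Proof.* Let $\kappa$ be a contrarian. Build a network with one free voter for each gate in the expression $\kappa(\kappa(\kappa(x)))$, and let the outermost voter supply the input $x$. Using three copies ensures that no voter observes itself. In a stable state, that voter's opinion would satisfy $x=\kappa^3(x)=\kappa(x)$, which is impossible.

Conversely, suppose that there is no contrarian, and let $P$ be the system of a network. There are finitely many profiles $P_v(y)$. By continuity, there is an $\varepsilon>0$ such that $R(p')\subseteq R(P_v(y))$ whenever $\|p'-P_v(y)\|_1\le\varepsilon$.

Take a maximal chain of congruences from $X^2$ down to equality. It has fewer than $|X|$ layers, and every state solves $P$ modulo $X^2$. Apply Lemma 6 to each layer in turn, with error $\varepsilon/|X|$. We obtain a system $P'$ and a state $y$ with $y_v=\rho(P'_v(y))\in R(P_v(y))$ for all $v$. ∎

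The criterion also separates easy from hard computational problems.

**Proposition 1 (★).** *Fix a regular rule $R$.*

1. *If $R$ is not network-stable, it is NP-hard to decide whether a network has a stable state. The problem is NP-complete if $R$ is polyhedral.*
2. *If $R$ is polyhedral and network-stable, a stable state can be computed in polynomial time, even for weights given in binary.*

## 5 Treating All Candidates Equally

In this section, $X$ is the set of all rankings of $m$ candidates. The group $S_m$ of relabellings acts simply transitively on $X$, and $A_m$ denotes its subgroup of even permutations. We prove our main result.

**Theorem 2.** *Let $m\ge2$. There is a neutral, network-stable, regular rule on all rankings of $m$ candidates if and only if $m\in\{2,4\}$. Such a rule can be unanimous or Condorcet winner consistent only if $m=2$.*

For $m=2$, majority voting has all these properties. With ties broken towards a fixed opinion, simultaneous updating is a monotone map on a Boolean cube, so it has a fixed point.

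### 5.1 Three Candidates, or at Least Five

We first find an outcome that is symmetric modulo $\alpha$. The idea is to move along a line of symmetric profiles, in steps large enough to dominate the tie-breaking.

**Lemma 7.** *Let $R$ be network-stable, and let $(\alpha,\beta)$ be an active $G$-layer. If a subgroup $\Sigma\le G$ of odd order fixes every $\beta$-class, then it fixes some $\alpha$-class.*

*Proof.* By Theorem 1 and Lemma 4, we have a $\Sigma$-invariant relation $\preceq$. Let $n=|X|$, let $\mathbf 1$ be the all-ones profile, and put

$$p_j=(n-j)\,\ell(\mathbf 1)+j\,u(\mathbf 1)\qquad(0\le j\le n).$$

These profiles are $\Sigma$-invariant. By Lemma 1, there is a profile $q$ of mass at most $\delta$ such that each $p_j+q$ has a unique winner $x_j$. For $\sigma\in\Sigma$, the unique winner of $p_j+\sigma q$ is then $\sigma x_j$. The difference

$$(p_{j+1}+q)-(p_j+\sigma q)=u(\mathbf 1)-\ell(\mathbf 1)+q-\sigma q$$

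has mass zero on each $\beta$-class, because $\sigma$ fixes these classes. It is nonnegative on each cut by (3). Lemma 5 gives

$$\sigma x_j\preceq x_{j+1}\quad\text{for all }\sigma\in\Sigma\text{ and }j<n.$$

In particular $x_0\preceq\dots\preceq x_n$, so $x_j\equiv_\alpha x_{j+1}$ for some $j$. For this $j$ we have $\sigma x_j\preceq x_j$ for all $\sigma\in\Sigma$. Applying $\sigma$ to $\sigma^{-1}x_j\preceq x_j$ gives the reverse comparison. Thus $\sigma x_j\equiv_\alpha x_j$. ∎

**Lemma 8.** *Let $m\ge3$, and let $R$ be neutral and network-stable. Then there is an active $S_m$-layer $(\alpha,\beta)$ such that the stabiliser $H$ of any $\alpha$-class contains a conjugate of every permutation of odd order, but does not contain $A_m$.*

*Proof.* Among the $S_m$-invariant congruences all of whose classes are fixed by $A_m$, choose a minimal one, $\beta$. It exists because $X^2$ qualifies, and it is not equality because $m\ge3$. Choose $\alpha$ so that $(\alpha,\beta)$ is an $S_m$-layer.

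The stabilisers of the $\alpha$-classes are conjugate, and $A_m$ is normal. If one stabiliser contained $A_m$, all would, contrary to the minimality of $\beta$.

Let $p$ be tie-free with winner $x$. For $g\in A_m$, the profile $gp$ has the unique winner $gx$, and it has the same masses on the $\beta$-classes as $p$. If the layer were inert, Observation 1 would give $gx\equiv_\alpha x$ for all $g\in A_m$, which we have just excluded. So the layer is active.

A permutation $\sigma$ of odd order is even and thus fixes every $\beta$-class. By Lemma 7 it fixes an $\alpha$-class, so it has a conjugate in $H$. ∎

**Proposition 2.** *For $m=3$ and for $m\ge5$, no neutral regular rule is network-stable.*

*Proof.* Otherwise take $H$ from Lemma 8. It contains a 3-cycle. For $m=3$ this already gives $A_3\le H$, a contradiction. For $m\ge5$ we use Jordan's theorem: a primitive subgroup of $S_m$ that contains a 3-cycle contains $A_m$ [14, Theorem 13.3]. It suffices to show that $H$ is primitive on the candidates.

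If $m$ is even, then $H$ contains an $(m-1)$-cycle and a permutation with cycle lengths $3$ and $m-3$. The latter moves every candidate. So $H$ is 2-transitive and hence primitive.

If $m$ is odd, then $H$ contains an $m$-cycle and is transitive. It also contains an $(m-2)$-cycle $\sigma$. The blocks of a nontrivial invariant partition would have size between $3$ and $m/3$. A block containing a fixed point of $\sigma$ is $\sigma$-invariant. Having at least three elements, it contains a point moved by $\sigma$, and thus all $m-2$ such points. This is impossible since $m-2>m/3$. ∎

### 5.2 Four Candidates

For $m=4$, every permutation of odd order fixes a candidate, and the argument above fails. So does its conclusion.

**Proposition 3.** *For $m=4$ there is a neutral, network-stable, regular rule.*

*Proof.* The rotation group of the cube is isomorphic to $S_4$. It acts simply transitively on the 24 pairs $(s,j)$ of a vertex $s\in\{\pm1\}^3$ and an axis $j\in\{1,2,3\}$. We may therefore identify the rankings with these pairs in such a way that relabellings act as rotations. For a profile $p$, let $z=\sum_{(s,j)}p(s,j)\,s\in\mathbb Q^3$, and define

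$$R(p)=\big\{(s,j)\ \big|\ s_iz_i\ge0\text{ for all }i,\text{ and }|z_j|=\min\nolimits_i|z_i|\big\}.$$

This rule is homogeneous and continuous, its ties lie in finitely many hyperplanes, and it commutes with rotations.

In any network, each of the three coordinates of $s$ follows binary majority voting and has a stable assignment. These assignments determine $z$ for every free voter. Give each free voter an axis $j$ that minimises $|z_j|$. The axes influence nobody, so the state is stable. ∎

This rule ignores part of every ballot. We show that this is unavoidable. The *parity* of a ranking is its orbit under $A_4$.

**Proposition 4.** *Let $m=4$, and let $R$ be neutral, network-stable, and regular. Then there is a position $i$ such that any two profiles with the same joint distribution of parity and $i$-th candidate have a common winner. Consequently, $R$ is neither unanimous nor Condorcet winner consistent.*

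*Proof.* Take $(\alpha,\beta)$ and $H$ from Lemma 8. As $H$ contains a 3-cycle but not $A_4$, its order is 3 or 6.

If $|H|=6$, then $S_4$ acts on the four $\alpha$-classes as it does on the candidates. Since bits exist and are permuted by $S_4$, any two classes are joined by a bit. Apply Lemma 4 with $\Sigma$ generated by a 3-cycle. It gives a $\Sigma$-invariant linear order on the four classes. This is impossible, as $\Sigma$ moves three of them.

So $H$ is generated by a 3-cycle. The $\alpha$-class that it stabilises consists of the three rankings of one parity that have the fixed candidate of $H$ in some position $i$. By invariance, every $\alpha$-class is determined by parity and $i$-th candidate.

As these classes have prime size, equality and $\alpha$ form an $S_4$-layer. If it were active, Lemma 4 would give a connected $H$-invariant partial order on three rankings that $H$ permutes cyclically. No such order exists. So this layer is inert, and Observation 1 proves the first claim.

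Applied to two $\alpha$-equivalent one-voter profiles, the claim rules out unanimity. If $i\ne1$, these two rankings have different top candidates, which also rules out Condorcet winner consistency. If $i=1$, take four voters with distinct top candidates. For any candidate $c$, rotate the last three positions of each ballot so that $c$ is first or second. The classes of the ballots do not change, and $c$ now beats every other candidate by three votes to one. Hence two profiles with different strict Condorcet winners share a winning ranking. ∎

Propositions 2, 3, and 4 complete the proof of Theorem 2.

## 6 Changing the Domain

We return to arbitrary finite opinion sets. For unanimous rules, a fixed class can be followed through all layers.

**Theorem 3.**

1. *Let $R$ be unanimous, network-stable, and regular. Every group of symmetries whose order is a power of an odd prime fixes an opinion.*
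2. *There is a unanimous, network-stable, regular rule whose symmetries act transitively on $X$ if and only if $|X|$ is a power of two.*

*Proof.* Let $\Sigma$ be a group of symmetries whose order is a power of the odd prime $\pi$. By unanimity the identity is a gate, so all $\Sigma$-layers are active. We descend along a maximal chain of $\Sigma$-invariant congruences. It suffices to show, for each layer $(\alpha,\beta)$, that a fixed $\beta$-class $B$ contains a fixed $\alpha$-class.

Take $\preceq$ from Lemma 4 and apply $h_s^\pm$ to one-voter profiles $y\in B$. As in Lemma 6, these maps are monotone. They send $B$ into $B$ by Observation 1, since $\rho(y)=y$. The map $h_1^-$ is constant on $B$. For small $s$, the map $h_s^-$ is the identity, by unanimity and continuity. By Lemma 5, a sequence of pointwise comparable monotone maps thus joins the identity of the poset $B/\alpha$ to a constant map.

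Pointwise comparable monotone maps induce homotopic maps of the order complex [11, Section 1.3]. This complex is therefore contractible and has Euler characteristic one:

$$\sum_{C}(-1)^{|C|-1}=1,$$

where $C$ ranges over the nonempty chains of $B/\alpha$. If $\Sigma$ fixed no chain, every orbit of chains would have size divisible by $\pi$, and $\pi$ would divide the sum. So $\Sigma$ fixes a chain, and hence each of its elements. This proves item 1.

Suppose that the symmetry group is transitive. By item 1, for each odd prime $\pi$, a Sylow $\pi$-subgroup lies in the stabiliser of an opinion. This stabiliser has index $|X|$, so $\pi$ does not divide $|X|$. Conversely, coordinatewise majority on $\{\pm1\}^k$ is unanimous, network-stable, and regular, and the sign changes are symmetries that act transitively. ∎

A nontrivial relabelling of the candidates fixes no ranking, which gives the following consequence.

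**Corollary 1.** *Let a domain of rankings be invariant under a relabelling of odd prime order. No unanimous regular rule on this domain that commutes with the relabelling is network-stable.*

This applies to preferences single-peaked on a circle whenever $m$ is not a power of two. It also applies to domains of single-peaked width three, where the axis consists of clusters that are ranked contiguously and some cluster has three freely ordered candidates. Ordinary single-peakedness avoids the problem, by a standard monotonicity argument.

**Observation 2 (★).** *Suppose that the stubborn voters of a network are single-peaked on a common axis. Then, both for Kemeny's rule and for MMC, there is a stable state that is single-peaked on this axis.*

## 7 Conclusion

We characterised the regular rules that have a stable state in every weighted directed network with stubborn voters. On the unrestricted domain with at least three candidates, no such rule is both neutral and unanimous. Except for four candidates, neutrality alone is already impossible. This gives domain restrictions a role in opinion diffusion that is not visible for Kemeny updates on undirected networks.

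The impossibility needs neutrality, since the median along any fixed linear ordering of the opinions is regular and network-stable. It needs some limit on ties, since a rule could always return all rankings. It also fails without anonymity, since each voter could copy one designated neighbour. We do not know whether homogeneity and continuity can be dropped. Finally, our positive results concern the existence of stable states. Characterising the regular rules for which a stable state can be reached from every initial state is a natural next step.

## Appendix

### A.1 Proof of Lemma 1

The tie-free profiles form an open dense set. So, for each profile $p$, the strictly positive vectors $q$ for which $p+q$ is tie-free are open and dense in $\mathbb Q_{>0}^X$. A finite intersection of such sets is dense, which proves item 1.

Enumerate all profiles as $p_1,p_2,\dots$. By item 1 and continuity, choose $q_n$ so that, for every $i\le n$, the profile $p_i+q_n$ has a unique winner and this winner lies in $R(p_i)$. As $X$ is finite, a diagonal argument gives a subsequence along which the winner of $p_i+q_n$ is eventually constant for every $i$. Let $\rho(p_i)$ be this constant. Any sufficiently late member of the subsequence works for a given finite set of profiles. ∎

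### A.2 Proof of Proposition 1

*Hardness.* By Theorem 1 there is a contrarian $\kappa$. Call its two values $0$ and $1$. Then $\kappa$ computes negation, and $e=\kappa^2$ retracts $X$ onto $\{0,1\}$. The construction of $\nu$ in Lemma 3 applies to $e$ and gives a circuit with values in $\{0,1\}$ that satisfies (2).

Choose an inclusion-minimal set $J$ of arguments such that $\nu$ is $1$ on the indicator vector of $J$. By (2), $|J|\ge2$. Leave two arguments in $J$ variable, fix the rest of $J$ to $1$, and fix all other arguments to $0$. By minimality, the resulting circuit computes conjunction.

Given a formula $\varphi(x_1,\dots,x_k)$ over $\neg$ and $\wedge$, build a network for the equations

$$x_i=\kappa(\kappa(x_i))\quad(1\le i\le k),\qquad z=\neg\big(z\wedge\neg\varphi(x_1,\dots,x_k)\big),$$

using a subnetwork of constant size for each variable and each connective. Its stable states correspond to the solutions. The first equations say exactly that $x_i\in\{0,1\}$. The last has the solution $z=1$ if $\varphi$ is true, and no solution otherwise. This is a polynomial reduction from satisfiability. For a polyhedral rule, stability can be checked in polynomial time.

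*Algorithm.* Discard any defining linear forms that are identically zero. For all small rational $\eta>0$, the remaining forms have constant nonzero signs at $p+(\eta,\eta^2,\dots,\eta^{|X|})$. The rule is constant near this point, so by resolvability the point has a unique winner. Take this winner as $\rho(p)$. This selection satisfies Lemma 1 and is computable in polynomial time.

Let $W$ be the largest total weight of a free voter, and let $C\ge1$ bound the absolute values of the coefficients of the forms. A form that is nonzero at $P_v(y)$ has absolute value at least $1/W$ there. It therefore keeps its sign at every profile $p'$ within distance $\varepsilon=1/(2CW)$. Hence all signs are constant on the segment from $p'$ to $P_v(y)$, except possibly at $P_v(y)$ itself. Continuity gives $R(p')\subseteq R(P_v(y))$, so this $\varepsilon$ can be used in the proof of Theorem 1.

The congruences and orders depend only on $R$. Each of the constantly many applications of Lemma 6 uses $O(1+\log W)$ maps and iterates each of them $O(|V|)$ times. All numbers have polynomial length. ∎

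### A.3 Proof of Observation 2

Let the axis be $c_1,\dots,c_m$, and let $r^\uparrow$ be the ranking $c_1\succ\dots\succ c_m$.

For Kemeny's rule, let each free voter adopt the majority relation of the observed profile, with ties decided by $r^\uparrow$. This is the majority relation of an odd single-peaked profile, obtained by doubling all weights and adding $r^\uparrow$. It is therefore a linear order, and it is single-peaked by [3, Observation 2]. It agrees with a weak majority on every pair, so it is a Kemeny ranking of the observed profile. Start all free voters at $r^\uparrow$ and update simultaneously. By monotonicity of majority voting, the set of pairs on which each voter disagrees with $r^\uparrow$ can only grow. The process thus reaches a stable state.

For MMC, a candidate's worst defeat is against a neighbour on the axis [3, Lemma 2]. A single-peaked voter prefers $c_i$ to $c_{i+1}$ exactly when their peak is among $c_1,\dots,c_i$. So the MMC scores depend only on the observed peaks. The leftmost weighted median is monotone in these peaks. Iterating from $c_1$ therefore gives an assignment in which each free voter's peak is the leftmost median of the peaks they observe.

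Such a median is a weak Condorcet winner, so it has minimum score. Since MMC preserves single-peakedness [3, Theorem 1], the scores weakly increase on both sides of it. Merging the two sides by score gives a single-peaked MMC ranking with the assigned peak. These rankings form a stable state. ∎
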